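# A Universal Stopping Time for Ensemble Kalman Inversion: The Linear, Unperturbed Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ensemble Kalman inversion is run without perturbing the data, its continuous time limit no longer reproduces the posterior mean, and stopping at time 1 loses its justification. We ask which time should replace it, and how much accuracy must be given up. For linear problems the worst-case answers are $T_*=\frac32+\sqrt2$ and the factor $\rho_*=\sec^2(\pi/8)\approx1.17$. For every initial ensemble and all data, the mean at time $T_*$ minimises the Tikhonov functional defined by that ensemble to within the factor $\rho_*$. Suppose that the noise is Gaussian, and that the truth and $J\ge4d+21$ particles are independent draws from a Gaussian prior, where $d$ is the number of degrees of freedom for signal. Then the error covariance is at most $\rho_*+c(1+d)/J$ times the posterior covariance, with $c$ an absolute constant. Both bounds extend to the discrete iteration with any step $h\le1$, stopped at an explicit index. In continuous time the order $d/J$ is sharp. Moreover, no stopping rule for the flow, even one that knows the truth, improves on $\rho_*$ in the worst case over forward operators, whichever initial ensemble is fixed beforehand.

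**AMS Subject Classifications:** 65N21, 62F15, 65N75

## 1. Introduction

The ensemble Kalman filter was designed for state estimation, and in [9] it was turned into a general derivative-free solver for inverse problems. The classical filter adds artificial noise to the data, because the ensemble otherwise contracts too quickly [6]. In inversion this noise is often omitted. For linear problems, the small-step limit of the resulting algorithm is a system of interacting gradient flows [12].

Schillings and Stuart [13] studied this system with noisy data. They noted that the stopping time $T=1$, inherited from Bayesian tempering, is no longer justified once the perturbations are removed. They found it too early in their experiments, and tested discrepancy principles instead. This suggests the question of the present paper. *Is there a problem-independent time at which the unperturbed flow is nearly Bayes optimal, and what is the exact price of omitting the perturbations?*

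Bungert and Wacker [5] solved the flow in closed form, and showed that it does not reach the posterior at any time. Qian and Beattie [11] obtained the spectral recursion of the discrete iteration. We start from these formulae. The stopping theory in [10, 14] concerns square root and Kalman–Bucy variants, whose means follow the Tikhonov path; the mean studied here does not. For a single update, Al-Ghattas and Sanz-Alonso [2] give finite-ensemble bounds with constants depending on the forward operator and the noise level.

The closest idea is due to Ali, Kolter and Tibshirani [3]. By comparing spectral filters, they bound the Bayes risk of the ordinary least-squares gradient flow by $1.2147$ times that of ridge regression. We borrow this type of comparison. In our setting the preconditioner evolves, is random, and need not commute with the prior covariance. We also prove a matching lower bound over all stopping rules.

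Let $\mathcal X$ be a real separable Hilbert space, let $A\in\mathcal L(\mathcal X,\mathbb R^K)$, and let
$$y=Au^\dagger+\eta .$$
Fix a positive definite matrix $\Gamma$, and put $\|\cdot\|_\Gamma=|\Gamma^{-1/2}\cdot|$ and $B=\Gamma^{-1/2}A$. We consider both the optimisation viewpoint, in which $y$ is arbitrary, and the Bayesian one. In the *Bayesian setting*, $u^\dagger\sim N(m_0,C_0)$ and $\eta\sim N(0,\Gamma)$ are independent. With $G_0=BC_0B^*$, the posterior covariance and the degrees of freedom for signal (an intrinsic dimension, see [1]) are
$$P=C_0-C_0B^*(I+G_0)^{-1}BC_0,\qquad d=\operatorname{tr}\,G_0(I+G_0)^{-1}\le K .$$
No estimator of $\langle\ell,u^\dagger\rangle$ has mean square error below $\langle\ell,P\ell\rangle$. Throughout,
$$\sigma=\sqrt2-1,\qquad T_*=\frac1{2\sigma^2}=\frac32+\sqrt2,\qquad \rho_*=1+\sigma^2=\sec^2\frac\pi8 ,$$
and $c$ denotes absolute constants that may change from line to line.

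Section 2 describes the algorithm. Section 3 contains the upper bounds, the lower bound and a comparison with discrepancy principles. Section 4 gives explicit examples.

## 2. The Unperturbed Iteration and its Continuous Time Limit

For $J\ge2$ particles with mean $\bar u$, let $C(u)=\frac1J\sum_j(u^{(j)}-\bar u)\otimes(u^{(j)}-\bar u)$. The iteration with step $h$ is
$$u^{(j)}_{n+1}=u^{(j)}_n+C(u_n)A^*\big(AC(u_n)A^*+h^{-1}\Gamma\big)^{-1}(y-Au_n^{(j)}).\tag{2.1}$$
Its limit as $h\to0$ is the flow
$$\frac{\mathrm du^{(j)}}{\mathrm dt}=C(u)A^*\Gamma^{-1}(y-Au^{(j)}),\tag{2.2}$$
which has a unique global solution [13, Theorem 3.1].

**The estimator.** We write $u_*$ for either of the following:

- the mean of (2.2) at time $T_*$;
- the mean of (2.1) after $N=\lfloor T_*/h\rfloor-1$ steps, for any $h\in(0,1]$.

Let $\hat m$ and $\hat C=UU^*$ be the initial mean and covariance, where $U:\mathbb R^J\to\mathcal X$ has columns $J^{-1/2}(u^{(j)}(0)-\hat m)$. Put
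$$\hat G=B\hat CB^*,\qquad E=U^*B^*BU,\qquad \xi=\Gamma^{-1/2}(y-A\hat m).$$
For smooth $f$ on $[0,\infty)$, let $\tilde f(g)=(f(0)-f(g))/g$, extended continuously to $g=0$. Define the filters
$$q_t(g)=(1+2tg)^{-1/2},\qquad q^h_0=1,\qquad \frac1{q^h_{n+1}}=\frac1{q^h_n}+hg\,q^h_n .$$
The first lemma restates formulae from [5, 11].

**Lemma 2.1.** *With $f=q_t$ for (2.2), and $f=q^h_n$ for (2.1),*
$$\bar u=\hat m+\hat CB^*\tilde f(\hat G)\xi,\qquad \Gamma^{-1/2}(y-A\bar u)=f(\hat G)\xi,\qquad C(u)=Uf(E)^2U^*.$$

*Proof.* We use $f(E)U^*B^*=U^*B^*f(\hat G)$. Suppose that the scaled deviations are the columns of $Uf(E)$. The gain in (2.1) is then $\hat CB^*\phi(\hat G)\Gamma^{-1/2}$, with $\phi=hf^2/(1+hgf^2)$. One step multiplies $f$ by $1-g\phi$ and adds $\phi f$ to $\tilde f$, which gives the recursion. For (2.2), substitute the formulae and use $\partial_tq_t=-gq_t^3$ and $\partial_t\tilde q_t=q_t^3$. ∎

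From now on $q$ denotes the filter of $u_*$, that is, $q_{T_*}$ or $q_N^h$. Squaring the recursion gives
$$(q^h_n)^{-2}=1+2nhg+h^2g^2\sum_{i<n}(q^h_i)^2.\tag{2.3}$$
The filter $q$ is an average of the Tikhonov filters $k_s(g)=(1+sg)^{-1}$.

**Lemma 2.2.** *There is a probability measure $\mu$ on $[0,6]$ with $q=\int k_s\,\mu(\mathrm ds)$.*

*Proof.* For the flow, use $q_t(g)=\frac1\pi\int_0^\pi(1+t(1-\cos\theta)g)^{-1}\mathrm d\theta$ and $2T_*<6$.

For the iteration, let $f_n=1/q_n^h$, so that $f_1=1+hg$ and $f_{n+1}=f_n+hg/f_n$. If $\operatorname{Im}g>0$, induction gives $0<\arg f_n(g)<\arg g$ for $n\ge1$. Thus $q$ is a real rational function that maps the upper half-plane into the lower one, and it vanishes at infinity by (2.3). It is therefore a sum of simple fractions with real poles and positive residues.

There are no poles in $[0,\infty)$. For $-1/(2Nh)<g<0$, induction gives $f_n>0$ and $f_n^2\ge1+2nhg$ for $n\le N$, since $f_{n+1}=(f_n^2+hg)/f_n$. Hence every pole has the form $-1/s$ with $0<s\le2Nh<6$. Finally, $q(0)=1$. ∎

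## 3. Accuracy Analysis

### 3.1. Analysis with a Fixed Ensemble

For a filter with $f(0)=1$, put $\Delta_f(g)=((1+g)f(g)-1)/\sqrt g$ and $\Delta_f(0)=0$. Expanding the square gives
$$f^2+g\tilde f^2=\frac{1+\Delta_f^2}{1+g}.\tag{3.1}$$

**Lemma 3.1.** *We have $|\Delta_q|\le\sigma$ on $[0,\infty)$.*

*Proof.* Put $x=\sqrt g$. Since $\sigma^2+\sigma^{-2}=6$,
$$(1+g/\sigma^2)(1\pm\sigma x)^2-(1+g)^2=\pm\frac{2x}\sigma(x\pm\sigma)^2.\tag{3.2}$$
Hence $|1-\sigma x|\le(1+g)q_{T_*}\le1+\sigma x$, which settles the flow.

For the iteration, $T_*-2h<Nh\le T_*-h$ and $N\ge1$. In (2.3), keep the term $i=0$ and bound the others using $(q_i^h)^2\le(1+2ihg)^{-1}$ and an integral comparison. This gives
$$-4hg+h^2g^2\le q^{-2}-(1+g/\sigma^2)\le hg\Big(hg-2+\tfrac12\log(1+g/\sigma^2)\Big).\tag{3.3}$$

*Upper bound.* Note that $4hg-h^2g^2\le4\min(1,g)$. By (3.2) and (3.3), it is enough to show that
$$\frac{2x}{\sigma}\Big(\frac{x+\sigma}{1+\sigma x}\Big)^2\ge4\min(1,x^2).$$
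For $x\ge1$, use $x+\sigma\ge1+\sigma x$ and $2/\sigma>4$. For $x\le1$, use $(x+\sigma)^2\ge4\sigma x$ and $(1+\sigma x)^2\le2$.

*Lower bound.* There are three cases.

- If $g\le1$, the right side of (3.3) is nonpositive, since $\log7<2$. Thus $q\ge q_{T_*}$.
- If $1\le g\le\sigma^{-2}$, then $\log(1+g/\sigma^2)<4$. Thus $q^{-2}\le1+6g+g^2\le2(1+g)^2$, and $(1+g)q\ge2^{-1/2}>1-\sigma x$.
- If $g\ge\sigma^{-2}$, then $\Delta_q\ge-1/x\ge-\sigma$. ∎

To study the error in a direction $\ell\in\mathcal X$, let $v=(a,z)\in\mathbb R\times\mathbb R^K$ and define, for a covariance $\Sigma$,
$$Lv=a\ell-B^*z,\qquad Q_\Sigma(v)=\langle Lv,\Sigma Lv\rangle+|z|^2,\qquad p(\Sigma)=\min_zQ_\Sigma(1,z).$$
The function $p$ is increasing in $\Sigma$, and $p(C_0)=\langle\ell,P\ell\rangle$. Write $\hat Q=Q_{\hat C}$ and $\hat p=p(\hat C)$. For smooth $f$, put
$$z_f=\tilde f(\hat G)B\hat C\ell,\qquad v_f=(f(0),z_f),\qquad w_f=Lv_f .$$
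Then $U^*w_f=f(E)U^*\ell$. Let $g_i$ be the eigenvalues of $E$, and let $\ell_i$ be the coordinates of $U^*\ell$ in a corresponding orthonormal eigenbasis. We obtain
$$\hat Q(v_f)=\sum_i\ell_i^2\,(f^2+g\tilde f^2)(g_i),\qquad \hat p=\sum_i\frac{\ell_i^2}{1+g_i}.\tag{3.4}$$
By (3.1), Lemma 3.1 and Lemma 2.1,
$$\hat Q(v_q)\le\rho_*\hat p,\qquad \langle\ell,u_*-u^\dagger\rangle=\langle w_q,\hat m-u^\dagger\rangle+\langle z_q,\Gamma^{-1/2}\eta\rangle.\tag{3.5}$$

On the affine hull of the initial ensemble, define the Tikhonov functional
$$\Psi(u)=\tfrac12\|y-Au\|_\Gamma^2+\tfrac12\|\hat C^{-1/2}(u-\hat m)\|^2 .$$
In the Bayesian setting, call the ensemble *matched* if $\hat m=m_0$ and $\hat C=C_0$. This requires $\operatorname{rank}C_0<J$.

**Theorem 3.2.**

*(i) For every initial ensemble and every $y$, we have $\Psi(u_*)\le\rho_*\min\Psi$.*

*(ii) In the Bayesian setting with a matched ensemble, $\mathbb E\langle\ell,u_*-u^\dagger\rangle^2\le\rho_*\langle\ell,P\ell\rangle$ for all $\ell\in\mathcal X$.*

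*(iii) If the flow is stopped at time $t$ instead, the best problem-independent constant in (i) and in (ii) equals $1+1/(2t)$ for $0<t\le T_*$, and exceeds $\rho_*$ for $t>T_*$.*

*Proof.* By Lemma 2.1, $2\Psi(u_*)=\langle\xi,(q^2+g\tilde q^2)(\hat G)\xi\rangle$, whereas $2\min\Psi=\langle\xi,(I+\hat G)^{-1}\xi\rangle$. So (i) follows from (3.1) and Lemma 3.1. In (ii), the mean square error equals $\hat Q(v_q)$, and (3.5) applies.

Scalar problems realise every $g>0$, so the best constant at time $t$ is $1+\sup_g\Delta_{q_t}(g)^2$. Let $b=(2t)^{-1/2}$ and $x=\sqrt g$. Then
$$(1+g/b^2)(1+bx)^2-(1+g)^2=2bx+(b-1/b)^2x^2+2x^3/b\ge0 .$$
Thus $\Delta_{q_t}\le b$, and this value is approached as $g\to\infty$. For $t\le T_*$, also $\Delta_{q_t}\ge\Delta_{q_{T_*}}\ge-\sigma\ge-b$. For $t>T_*$, (3.2) gives $\Delta_{q_t}(\sigma^2)<\Delta_{q_{T_*}}(\sigma^2)=-\sigma$. ∎

### 3.2. Analysis with a Sampled Ensemble

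We now draw the ensemble from the prior, which may have infinite rank.

**Theorem 3.3.** *In the Bayesian setting, let the $J$ initial particles be independent draws from $N(m_0,C_0)$, independent of $(u^\dagger,\eta)$. If $J\ge4d+21$, then for every $\ell\in\mathcal X$,*
$$\mathbb E\langle\ell,u_*-u^\dagger\rangle^2\le\Big(\rho_*+c\,\frac{1+d}J\Big)\langle\ell,P\ell\rangle .$$
*The constant $c$ is absolute. In particular, it does not depend on $A$, $\Gamma$, $C_0$, $K$ or $h$.*

Summing over an orthonormal basis gives the same factor for the mean square error in any bounded Hilbert seminorm.

*Proof.* **Step 1: reduction.** Put $\nu=J-1$ and $\Sigma=\frac\nu JC_0$. The mean $\hat m$ is independent of $\hat C$, and in law $\hat C=\frac1\nu\sum_{i=1}^\nu x_i\otimes x_i$ with independent $x_i\sim N(0,\Sigma)$. Write
$$Q=Q_\Sigma,\qquad p=p(\Sigma)\le\langle\ell,P\ell\rangle,\qquad G=B\Sigma B^*\le G_0 .$$
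The covariance of $\hat m-u^\dagger$ is $\frac{J+1}{J-1}\Sigma$. By (3.5), the mean square error is therefore at most $\frac{J+1}{J-1}\mathbb EQ(v_q)$. Also $\mathbb E\hat Q(v_q)\le\rho_*\mathbb E\hat p\le\rho_*p$, because $\mathbb E\hat Q=Q$. It remains to prove that
$$\mathbb E\big[Q(v_q)-\hat Q(v_q)\big]\le c(1+d)\,p/\nu.\tag{3.6}$$

If $p=0$, then $\Sigma\ell=0$ and both terms vanish. Otherwise $Q$ is positive definite. Only the projections of the $x_i$ onto the range of $L$ matter, so we may assume that $\mathcal X$ is finite dimensional.

**Step 2: moment bounds.** Define
$$\kappa=\sup_{v\ne0}\frac{Q(v)}{\hat Q(v)},\qquad \hat d=\operatorname{tr}\hat G(I+\hat G)^{-1}=\sum_i\frac{g_i}{1+g_i}.$$
We claim that
$$\|\hat p\|_{L^3}\le cp,\qquad\|\hat d\|_{L^3}\le cd,\qquad\|\kappa\|_{L^3}\le c.\tag{3.7}$$

For the first bound, evaluate $\hat Q$ at the minimiser defining $p$. The result is a constant plus a multiple of $\chi^2_\nu/\nu$, both nonnegative, and it has mean $p$.

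For the second, concavity of $M\mapsto\operatorname{tr}M(I+M)^{-1}$ gives
$$\hat d\le\operatorname{tr}G^2(I+G)^{-2}+\operatorname{tr}\hat G(I+G)^{-2}.$$
The right side is a nonnegative combination of a constant and $\chi_\nu^2/\nu$ variables, and its mean is at most $d$. Minkowski's inequality applies.

For the third, choose coordinates in which $Q(v)=|v|^2$, and let $S$ represent the form $\langle Lv,\Sigma Lv\rangle$. Then $0\le S\le I$. Moreover $\operatorname{tr}S\le d+1$: the hyperplane $a=0$ contributes $\operatorname{tr}G(I+G)^{-1}$, and the remaining direction contributes at most one. In these coordinates
$$\hat Q(v)=\langle v,(I-S)v\rangle+|Xv|^2,\qquad X=\nu^{-1/2}ZS^{1/2},$$
where $Z$ is a standard Gaussian matrix with $\nu$ rows.

Split $v=v_1+v_2$ and $X=(X_1,X_2)$ along the eigenspaces of $S$ with eigenvalues $>\frac12$ and $\le\frac12$. The blocks $X_1$ and $X_2$ are independent, and $X_1$ has at most $2d+2\le\nu/2$ columns. If it has none, then $\kappa\le2$. Otherwise, $\hat Q(v)\le1$ implies $|v_2|\le\sqrt2$ and $|X_1v_1|\le1+\sqrt2\|X_2\|$. Hence
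$$\sqrt\kappa\le\sqrt2+\frac{1+\sqrt2\|X_2\|}{s_{\min}(X_1)} .$$

We use two standard estimates [8, Propositions 10.1, 10.3 and 10.4]. First, for $x\ge0$,
$$\mathbb P\big(\|ZS^{1/2}\|\ge\sqrt\nu+\sqrt{\operatorname{tr}S}+x\big)\le e^{-x^2/2}.$$
Second, for a standard Gaussian $\nu\times m$ matrix $Z'$ with $m\ge2$ and $\nu-m\ge4$, and for $x\ge1$,
$$\mathbb P\Big(\frac1{s_{\min}(Z')}\ge\frac{e\sqrt\nu}{\nu-m+1}\,x\Big)\le x^{-(\nu-m+1)}.$$
The first estimate bounds all moments of $\|X_2\|$. Apply the second with $m=\lfloor\nu/2\rfloor$, noting that appending columns can only decrease $s_{\min}$. Since $\nu\ge20$, we get $\mathbb P(1/s_{\min}(X_1)\ge2\sqrt2\,e\,x)\le x^{-10}$. Thus $\sqrt\kappa$ has a bounded sixth moment, which proves (3.7).

**Step 3: integration by parts.** We use the Stein–Haff method [7]. Write $w=w_q$ and $w_s=w_{k_s}$, so that $w=\int w_s\,\mu(\mathrm ds)$ by Lemma 2.2. Put $H_s=sB^*(I+s\hat G)^{-1}B$.

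We have $w_s=\ell-sB^*B\hat Cw_s$, so a variation $\delta\hat C$ produces $\delta w_s=-H_s\,\delta\hat C\,w_s$. The derivative of $w$ with respect to $x_i$ in a direction $\zeta$ is therefore
$$D_iw[\zeta]=-\frac1\nu\int H_s\big(\zeta\langle x_i,w_s\rangle+x_i\langle\zeta,w_s\rangle\big)\,\mu(\mathrm ds).$$
All these functions are smooth and of polynomial growth. Gaussian integration by parts gives
$$\mathbb E\langle w,x_i\rangle^2=\mathbb E\Big[\langle w,\Sigma w\rangle+\langle w,x_i\rangle\operatorname{tr}(D_iw\,\Sigma)+\langle D_iw[\Sigma w],x_i\rangle\Big].$$
Averaging over $i$, we obtain
$$\nu\,\mathbb E\big[Q(v_q)-\hat Q(v_q)\big]=\mathbb E[R_1+R_2+R_3],\tag{3.8}$$
where, with $d_s=\operatorname{tr}(H_s\hat C)$,
$$\begin{aligned}
R_1&=\int\operatorname{tr}(H_s\Sigma)\,\langle w,\hat Cw_s\rangle\,\mu(\mathrm ds),\\
R_2&=\int\langle H_s\hat Cw,\Sigma w_s\rangle\,\mu(\mathrm ds),\\
R_3&=\Big\langle\Sigma w,\int(H_s\hat C+d_s)w_s\,\mu(\mathrm ds)\Big\rangle .
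\end{aligned}$$

**Step 4: the three terms.** For $0\le s\le6$,
$$\tilde k_s=sk_s\le\frac6{1+g},\qquad 0\le d_s\le6\hat d,\qquad H_s\hat Cw_f=w_{(1-k_s)f}.$$
The last identity follows from $U^*w_f=f(E)U^*\ell$. Also $q^2\le\rho_*/(1+g)$, by (3.1) and Lemma 3.1. Since $\|\Sigma^{1/2}w_f\|^2\le Q(v_f)\le\kappa\hat Q(v_f)$, formula (3.4) yields
$$|f|\le\alpha q\ \text{ and }\ |\tilde f|\le\frac{6\alpha}{1+g}\quad\Longrightarrow\quad\|\Sigma^{1/2}w_f\|^2\le38\,\alpha^2\kappa\hat p.\tag{3.9}$$

*The term $R_1$.* Restricting $Q\le\kappa\hat Q$ to $a=0$ gives $I+G\le\kappa(I+\hat G)$. Hence
$$\operatorname{tr}(H_s\Sigma)\le6\operatorname{tr}G(I+\hat G)^{-1}\le6\kappa d .$$
The factor $\langle w,\hat Cw_s\rangle=\sum_i\ell_i^2q(g_i)k_s(g_i)$ is nonnegative, and its integral is at most $\rho_*\hat p$. Thus $|R_1|\le c\kappa d\hat p$.

*The term $R_3$.* The integral equals $w_f$, where
$$f=\int(1-k_s+d_s)k_s\,\mu(\mathrm ds),\qquad \tilde f=\int(d_s-k_s)\,sk_s\,\mu(\mathrm ds).$$
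So (3.9) applies to $f$ with $\alpha=1+6\hat d$, and to $q$ with $\alpha=1$. Thus $|R_3|\le c\kappa(1+\hat d)\hat p$.

*The term $R_2$.* The function $f=(1-k_s)q$ has $\tilde f=-sk_sq$, so (3.9) gives $\|\Sigma^{1/2}H_s\hat Cw\|^2\le38\kappa\hat p$. Separating the large eigenvalues in (3.4), we find
$$\|\Sigma^{1/2}w_s\|\le\sqrt\kappa\Big(\sqrt{38\hat p}+\sum_{g_i>1}|\ell_i|\,k_s(g_i)\Big).$$
Integration against $\mu$ replaces $k_s$ by $q$. At most $2\hat d$ eigenvalues exceed one, so by the Cauchy–Schwarz inequality the integrated sum is at most $(2\rho_*\hat d\hat p)^{1/2}$. Thus $|R_2|\le c\kappa(1+\hat d)\hat p$.

The right side of (3.8) is therefore at most $c\,\mathbb E[\kappa(1+d+\hat d)\hat p]$. Hölder's inequality and (3.7) give (3.6). ∎

### 3.3. Other Stopping Criteria

One might hope to beat $\rho_*$ by letting the stopping time depend on the data, or by starting from a different ensemble. In the worst case neither helps.

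**Theorem 3.4.** *For every $\varepsilon>0$ there is a $K$ with the following property. Take any Gaussian prior with $\operatorname{rank}C_0\ge2K+1$, and any deterministic initial ensemble of any size. Then there is an $A\in\mathcal L(\mathcal X,\mathbb R^K)$ such that, in the Bayesian setting with $\Gamma=I$, the flow (2.2) satisfies*
$$\mathbb E\inf_{t\ge0}|A(\bar u(t)-u^\dagger)|^2\ge(\rho_*-\varepsilon)\operatorname{tr}(APA^*).$$

*Proof.* For a large integer $M$, put
$$K_1=\lfloor2\sqrt2M\rfloor,\qquad K_2=M,\qquad K=K_1+K_2,\qquad\gamma_1=\sigma^2,\qquad\gamma_2=M .$$
Let $G$ be the diagonal matrix in which $\gamma_j$ is repeated $K_j$ times.

We first use the classical construction of a spherical section of an ellipsoid. Choose a $2K$-dimensional subspace, orthogonal to $\hat m-m_0$, on which the form $\langle\cdot,C_0\cdot\rangle$ is positive definite. Diagonalise $\langle\cdot,\hat C\cdot\rangle$ relative to this form, with eigenvalues $\lambda_1\le\dots\le\lambda_{2K}$. For $i\le K$, the plane spanned by eigenvectors $i$ and $2K+1-i$ contains a vector $\phi_i$ with
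$$\langle\phi_i,C_0\phi_i\rangle=1,\qquad\langle\phi_i,\hat C\phi_i\rangle=\lambda_K .$$
These vectors are orthogonal for both forms.

Define $(Au)_i=G_{ii}^{1/2}\langle\phi_i,u\rangle$. Then $G_0=G$ and $\hat G=\lambda_KG$. By Lemma 2.1,
$$A(\bar u(t)-u^\dagger)=-q_{t'}(G)G^{1/2}\zeta+(I-q_{t'}(G))\eta,\qquad t'=\lambda_Kt,$$
where $\zeta_i=\langle\phi_i,u^\dagger-m_0\rangle$. The vectors $\zeta$ and $\eta$ are independent and standard Gaussian.

In block $j$, form the $2\times2$ Gram matrix of $(\zeta,\eta)$ and divide it by $K_j$. Let $\theta$ be the smallest eigenvalue of these two matrices. Write $\Delta_j=\Delta_{q_{t'}}(\gamma_j)$. By (3.1), for all $t$ simultaneously,
$$\frac{|A(\bar u(t)-u^\dagger)|^2}{\operatorname{tr}(APA^*)}\ge\theta\,\big(1+\omega_1\Delta_1^2+\omega_2\Delta_2^2\big).\tag{3.10}$$
Here $\omega_1+\omega_2=1$, and $\omega_j$ is proportional to $K_j\gamma_j/(1+\gamma_j)$. As $M\to\infty$, we have $\theta\to1$ in probability. Since $1+\sigma^2=2\sqrt2\,\sigma$, we also have $(\omega_1,\omega_2)\to(\sigma,1)/(1+\sigma)$.

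Put $b=(2t')^{-1/2}\in(0,\infty]$. The function $b\mapsto(1+\sigma^2)b/\sqrt{b^2+\sigma^2}$ is concave, and its tangent at $b=\sigma$ is $b+\sigma$. Hence $-\sigma\Delta_1\ge1-\sigma-b$. Directly from the definition, $\Delta_2\ge\min(b,1)-M^{-1/2}$. Treating $b\le1$ and $b>1$ separately, and using $1-\sigma=\sigma(1+\sigma)$, we get
$$\sigma|\Delta_1|+|\Delta_2|\ge\sigma(1+\sigma)-M^{-1/2}.$$
Jensen's inequality now gives $\omega_1\Delta_1^2+\omega_2\Delta_2^2\ge\sigma^2-o(1)$, uniformly in $t$. Take the infimum and then the expectation in (3.10), and apply Fatou's lemma to $\theta$. None of the error terms depends on the prior or the ensemble. ∎

The lower bound also covers multiplicative inflation. Adding $\beta(t)(u^{(j)}-\bar u)$ to (2.2) leaves the path of the mean unchanged, and traverses it with the clock $\int_0^t\exp(2\int_0^s\beta)\,\mathrm ds$.

We turn to discrepancy principles. For $\tau>1$ and a nonzero linear map $W$ from $\mathbb R^K$ into a Hilbert space, let
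$$T_W=\inf\big\{t\ge0:\ \|W\Gamma^{-1/2}(A\bar u(t)-y)\|\le\tau\|W\|_{\rm HS}\big\}.$$
The choice $W=\Gamma^{1/2}$ is the basic rule of [13]. The choices $W=B^*$ and $W=(\lambda I+B^*B)^{-1/2}B^*$ give the weighted rules of [4], which are also discussed in [13].

**Proposition 3.5.** *Consider the flow in the Bayesian setting with a matched ensemble.*

*(i) The misfit $A\bar u(\frac12)-y$ has exactly the law $N(0,\Gamma)$. Hence $\mathbb P(T_W\le\frac12)\ge1-\tau^{-2}$ for every $W$.*

*(ii) For every $y$, the posterior expectation of $\|A(\bar u(t)-u^\dagger)\|_\Gamma^2$ is nonincreasing on $[0,1]$.*

*Proof.* We have $\xi\sim N(0,I+G_0)$ and $q_{1/2}(G_0)=(I+G_0)^{-1/2}$. This and Markov's inequality prove (i). The expectation in (ii) equals $d+|(q_t-k_1)(G_0)\xi|^2$. The filter $q_t$ decreases with $t$, and $q_t\ge k_1$ for $t\le1$. ∎

So the misfit is already distributed like the noise at time $\frac12$, while the error is still falling. This does not conflict with the stopping times above 1 reported in [13]. The Karhunen–Loève ensemble used there has expected covariance $(J-1)/J^2$ times the truncated prior covariance, and scaling $\hat C$ by a constant rescales time by that constant.

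## 4. Examples

The following examples concern the flow, and are computed from the formulae above.

**Signal-to-noise ratio.** Take $\mathcal X=\mathbb R$, $C_0=\Gamma=1$, $A=\sqrt g$ and a matched ensemble. The ratio of the mean square error to the posterior variance is $1+\Delta_{q_t}(g)^2$.

| | $g=\sigma^2$ | $g=1$ | $g=10$ | $g=100$ | $g\to\infty$ |
|---|---|---|---|---|---|
| $t=1/2$ | 1.040 | 1.172 | 1.537 | 1.819 | 2 |
| $t=1$ | 1.001 | 1.024 | 1.196 | 1.375 | 1.5 |
| $t=T_*$ | 1.172 | 1.055 | 1.018 | 1.101 | 1.172 |

Thus $T_*$ is optimal in the worst case, but not for each problem. It balances overfitting at $g=\sigma^2$ against underfitting as $g\to\infty$.

**Discrepancy principles.** In the same scalar problem all the rules $T_W$ coincide, and they clip the initial misfit to $[-\tau,\tau]$. As $g\to\infty$, the mapped error tends to $\eta-\tau\operatorname{sign}(u^\dagger-m_0)$. The ratio therefore tends to $1+\tau^2>2$.

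Now fix $g$, append $K-1$ observations of pure unit noise, and take $W=I$. As $K\to\infty$, the rule stops at time zero with probability tending to one, so the ratio is asymptotically at least $1+g$. The basic rule thus admits no problem-independent constant.

**Ensemble size.** Take $\mathcal X=\mathbb R^K$, $A=C_0=I$, $\Gamma=\gamma I$, $|\ell|=1$ and a sampled ensemble. By (3.5),
$$\gamma^{-1}\mathbb E\langle\ell,u_*-u^\dagger\rangle^2=\frac{J+1}J\,\mathbb E\big\langle\ell,(\gamma I+\hat C/\sigma^2)^{-1}\ell\big\rangle+\mathbb E\big|(I-q(\hat C/\gamma))\ell\big|^2 .$$
As $\gamma\to0$, we have $d\to K$ and $\gamma^{-1}P\to I$. The matrix $J\hat C$ is Wishart with $J-1$ degrees of freedom, so $\mathbb E\hat C^{-1}=\frac J{J-K-2}I$ for $J\ge K+3$. By monotone and dominated convergence, the ratio tends to
$$\rho_*+\sigma^2\,\frac{K+3}{J-K-2}.$$
For $J\le K+2$ it tends to infinity. Hence, for the flow, both the ensemble size requirement and the remainder in Theorem 3.3 are sharp up to absolute constants.

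## 5. Conclusions

For linear Gaussian problems, omitting the data perturbations from the flow costs a factor $\sec^2(\pi/8)$ in worst-case mean square error. With a matched ensemble this factor is attained by stopping at $\frac32+\sqrt2$, a rule that does not look at the data. With a sampled ensemble it is attained up to $O((1+d)/J)$ once $J\ge4d+21$, uniformly in the noise level and the dimension. In the matched case Lemma 2.1 also gives $C(u(\frac12))=P$, so a single run supplies the posterior covariance at time $\frac12$ and a nearly optimal mean at time $T_*$.

The error bounds assume a correctly specified prior, whereas the Tikhonov bound needs no statistical assumption. The lower bound is specific to continuous time: for a linear problem, one step with $h=1$ gives the Tikhonov minimiser exactly. Small steps are used mainly for nonlinear forward maps, and whether a comparable universal time exists for some class of these remains open.
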